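# Optimization over the Efficient Set with a Fixed Semialgebraic Cone and Objective: Four Polynomial Cases, All Others NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson and Sayin identified four special cases of linear optimization over the efficient set. We show that their list, read as a list of conditions on the preferences, is complete unless P = NP, and that it extends to nonlinear objectives. Fix a continuous objective function and a closed convex ordering cone, both semialgebraic over the rationals, where the cone has rational linear hull and lineality space. The input is a rational polytope with an affine outcome map. We give four explicit conditions on the cone and on the gradient and Hessian of the objective. If one of them holds, the problem can be solved exactly in polynomial time. If none holds, it is NP-hard, even for flows in planar networks. The main algorithm rests on a Helly theorem for semialgebraic sets that are convex near almost every boundary point.

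**Key Words.** Multiple criteria decision making, efficient set, global optimization, complexity dichotomy, Helly numbers.

## 1. Introduction

Optimization over the efficient set selects a most preferred efficient solution without generating all of them. The problem goes back to Philip (Ref. 1) and Benson (Ref. 2). Its feasible region is usually nonconvex, and general algorithms rely on global search (Ref. 3).

Benson and Sayin (Ref. 4) recommended screening each problem for four special cases: complete efficiency, an attainable ideal solution, two criteria with a dependent objective, and an exact relaxation. Their paper leaves two natural questions. Are there further cases to screen for? Which nonlinear objectives do the four cases accommodate?

We answer both questions for special cases defined by the preferences, that is, by the ordering cone and the objective. For each fixed cone and continuous objective satisfying the semialgebraic and rationality assumptions of Section 2, the problem is either polynomially solvable or NP-hard. The polynomial problems form four families, one for each case of Ref. 4. Special cases that depend on a particular feasible region lie outside this classification.

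Several individual cases were known. Ecker and Song (Ref. 5) treated linear objectives that do not decrease along domination directions. The general linear problem is NP-hard (Ref. 6). Pardalos and Vavasis (Ref. 7) and Matsui (Ref. 8) proved hardness for particular quadratic functions of two linear forms over a polytope. Disser and Skutella (Ref. 9) proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. This is essentially the bicriterion case with an independent linear objective. Our reduction borrows their idea of coupling two perturbed counting networks of the kind introduced by Zadeh (Ref. 10). Convexity also governs hardness in the different setting of semialgebraic constraint satisfaction (Ref. 11).

The main difficulty is on the positive side. Our conditions constrain the objective only where it is smooth. Its level sets may be nonconvex, disconnected, and singular. We prove that their Helly numbers are nevertheless uniformly bounded. For Helly numbers of general sets, see Refs. 12–13. Their use in centerpoint cutting-plane methods is due to Basu and Oertel (Ref. 14). Our proof uses a Ramsey theorem of Pór (Ref. 15), logarithmic limits of semialgebraic sets (Ref. 16), and regions where one monomial dominates a polynomial (Ref. 17).

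Section 2 states the classification, and Section 3 proves the Helly theorem. Section 4 gives detection and solution procedures. Section 5 proves hardness in all remaining cases, and Section 6 concludes.

## 2. Definitions and Preliminaries

Fix a nonempty open convex set $\Omega\subseteq R^q$, a continuous function $\varphi:\Omega\to R$, and a closed convex cone $D\subseteq R^q$. Assume that all three are semialgebraic, with rational defining coefficients, and that the subspaces $D-D$ and $D\cap(-D)$ have rational bases. The *weight cone* is
$$K=\{w\mid \langle w,h\rangle\ge0\text{ for all }h\in D\}.$$
For the usual problem of maximizing rational criteria $Cy$, we have $D=\{h\mid Ch\ge0\}$, and $K$ is generated by the rows of $C$. Second-order and semidefinite cones are also allowed.

An instance consists of a nonempty polytope $X\subseteq R^n$, given by rational inequalities, and a rational affine map $y(\cdot)$ with $Y=y(X)\subseteq\Omega$. The dimension $n$ is part of the input. A *vertex outcome* is the image of a vertex of $X$.

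**Definition 2.1.** A point $x^\circ\in X$, and its outcome, are *efficient* when no $x\in X$ satisfies $y(x)-y(x^\circ)\in D\setminus(-D)$.

Writing $X_E$ for the efficient set, we study
$$\text{(P)}\qquad v=\max\ \varphi(y(x)),\quad\text{s.t. }x\in X_E.$$

An outcome is efficient exactly when it maximizes $\langle w,\cdot\rangle$ over $Y$ for some $w$ in the relative interior $\operatorname{ri}K$. Indeed, its polyhedral normal cone misses $\operatorname{ri}K$ exactly when a hyperplane not containing $K$ separates the two cones (Ref. 18, Theorem 20.2).

Let $U\subseteq\Omega$ be a dense open semialgebraic set on which $\varphi$ is $C^3$.

**Definition 2.2.** For a subspace $V$, condition $\mathrm Q(V)$ holds when
$$\langle e,\nabla^2\varphi(y)e\rangle\le0$$
for all $y\in U$ with $\nabla\varphi(y)\notin V^\perp$ and all $e\in V$ orthogonal to $\nabla\varphi(y)$.

The four special cases are as follows.

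**Case 1. Complete Efficiency.** $K$ is a subspace, and $\mathrm Q(R^q)$ holds.

**Case 2. Ideal Solution.** $K$ is a ray, and $\mathrm Q(K^\perp)$ holds.

**Case 3. Bicriterion Case with Dependence.** $K$ is two-dimensional and is not a subspace, and $\nabla\varphi(U)\subseteq\operatorname{span}K$. Moreover,
$$\kappa\langle e,\nabla^2\varphi(y)e\rangle\le0\tag{1}$$
whenever $y\in U$, $\kappa=\pm1$, $\kappa\nabla\varphi(y)\in\operatorname{ri}K$, and $e$ is orthogonal to $\nabla\varphi(y)$.

**Case 4. Relaxation Case.** $\nabla\varphi(U)\subseteq K$, and $\mathrm Q(R^q)$ holds.

**Theorem 2.1.** Fix $\Omega,\varphi,D$ as above. If one of Cases 1–4 holds, an exact optimal solution of (P), with real algebraic coordinates, can be computed in polynomial time. Otherwise, deciding whether $v\ge\tau$ for a given rational $\tau$ is NP-hard, even when $X$ is the flow polytope of a planar network.

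For linear objectives, the curvature conditions hold automatically.

**Corollary 2.1.** Fix rational criteria $Cy$ and a rational objective $\langle d,y\rangle$. Problem (P) is polynomially solvable if one of the following holds, and is NP-hard otherwise:

(i) $C^T\lambda=0$ for some strictly positive $\lambda$;

(ii) $\operatorname{rank}C=1$;

(iii) $\operatorname{rank}C=2$, and $d$ lies in the row space of $C$;

(iv) $d=C^T\lambda$ for some $\lambda\ge0$.

**Example 2.1.** Let $D=R^2_+$ and $\Omega=\operatorname{int}R^2_+$. For $\varphi=-y_1y_2$, Case 3 holds, although maximizing $\varphi$ over $Y$ is NP-hard. For $\varphi=-y_1^2-y_2^2$, maximizing over $Y$ is a convex program, but (P) is NP-hard. If instead $D=R^q_+$ with $q\ge3$, then (P) is NP-hard for every $\varphi$ that fails to be nondecreasing.

We use cell decomposition, semialgebraic choice, and the semialgebraic Sard theorem (Ref. 19). We also use the fact that a semialgebraic function of one large variable is eventually zero or is asymptotic to a nonzero multiple of a rational power. Two quantitative facts are needed (Ref. 20).

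**(F1)** In fixed dimension and degree, cylindrical decomposition and quantifier elimination take polynomial time.

**(F2)** A real number defined by a fixed first-order formula from rational parameters of total bit size $L$ is algebraic of bounded degree and computable in polynomial time. It is zero, or its absolute value lies between $2^{-O(L)}$ and $2^{O(L)}$.

## 3. Theoretical Prerequisites

**Definition 3.1.** Let $S\subseteq R^m$ be open and semialgebraic. A point is *bad* if it has no convex neighborhood whose intersection with the closure $\overline S$ is convex. The set $S$ is *almost convex* if its bad points form a set of dimension at most $m-2$.

Outside a set of dimension at most $m-2$, the boundary of $\overline S$ is locally a $C^2$ hypersurface with $\overline S$ on exactly one side. Almost convexity requires this side to be convex.

**Lemma 3.1.**

(a) If $S$ lies in an open convex semialgebraic set $Q$, its bad points on $\partial Q$ form a set of dimension at most $m-2$.

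(b) Almost convexity is preserved by invertible affine maps, products with a line, intersections with open convex semialgebraic sets, the passage to $\{(\lambda,\lambda y)\mid\lambda>0,\ y\in S\}$, and coordinate projections.

**Proof.** Outside a set of dimension at most $m-2$, the union $\partial Q\cup\partial\overline S$ is locally a single hypersurface. Near such a point of $\partial Q$, the set $\overline S$ is empty or coincides with $\overline Q$. This proves (a).

The first four assertions of (b) follow from (a) and the definition. For the cone, use the projective map $(\lambda,\lambda y)\mapsto(1/\lambda,y)$, which preserves local convexity.

Now let $S\subseteq R^m\times R$ be almost convex, and suppose that its projection $P\subseteq R^m$ is not. Take a cylindrical $C^2$ decomposition adapted to $\overline S$ and $P$. Near a suitable generic boundary point, we may choose affine coordinates in which
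$$\overline P=\{x_m\le g(x_1,\dots,x_{m-1})\},\qquad g(0)=0,\quad\nabla g(0)=0,\quad\partial_1^2g>0.$$
We may also assume that the local open side $P^+=\{x_m<g\}$ lies in one cell.

Over $P^+$, choose a maximal band $g_1(x)<z<g_2(x)$ contained in $\overline S$. Almost convexity and continuity of the Hessians imply that $g_1$ is locally convex and $g_2$ is locally concave, whenever they are finite. Thus the band is convex above every segment in $P^+$.

Fix a small $\epsilon>0$. Each $x\in P^+$ near $0$ is the midpoint of the segment with endpoints $x\pm\epsilon(e_1+\partial_1g\,e_m)$, where $e_i$ are the unit vectors. This segment lies in $P^+$ because $\partial_1^2g>0$. As $x\to0$, its endpoints tend to $\pm\epsilon e_1\in P^+$.

Above a neighborhood of each of these two points, the band contains a fixed open interval. It therefore contains the average $J$ of the two intervals above every $x\in P^+$ near $0$. Consequently, $\overline S$ coincides locally with $\overline P\times J$. This gives an $m$-dimensional set of bad points in $R^{m+1}$, a contradiction. $\square$

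**Lemma 3.2.** Let $S_r$ be almost convex members of one semialgebraic family. Let $G$ be $C^2$ near $\xi$, with $G(\xi)=0$ and $\nabla G(\xi)\ne0$. Suppose that, as $r\to\infty$, every compact subset of $\{G>0\}$ eventually lies in $S_r$, and every compact subset of $\{G<0\}$ eventually misses $S_r$. Then $\nabla^2G(\xi)$ is negative semidefinite on $\nabla G(\xi)^\perp$.

**Proof.** In a small box and suitable affine coordinates, write $\{G>0\}=\{(x,z)\mid z<g(x)\}$. Let $g_r(x)$ be the supremum of the heights of $S_r$ above $x$ within the box. Then $g_r\to g$ uniformly.

By cell decomposition and almost convexity, $g_r$ is locally concave outside the zero set of a nonzero polynomial of degree bounded independently of $r$. Almost every line therefore splits into a bounded number of intervals on which $g_r$ is concave.

Suppose that $g$ has a positive second derivative in some direction at the base point. It is then uniformly strongly convex on a family of parallel segments of fixed length. Each $g_r$ is concave on a subsegment of one of them whose length is bounded below. This contradicts uniform convergence. $\square$

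Call a sequence of strictly positive vectors $x^i\in R^m$ *$r$-increasing* if
$$x^{i+1}_{k+1}/x^{i+1}_k\ge r\,x^i_{k+1}/x^i_k\qquad\text{for all }i\text{ and all }k<m.$$
The next result is due to Pór (Ref. 15, Theorem 1.3). We include a short proof.

**Lemma 3.3.** Given $m\ge2$, $r>1$, and $N_0$, there is an $N$ with the following property. Every sequence of $N$ vectors in $R^m$, any $m$ of them independent, has a subsequence of length $N_0$ that is $r$-increasing after an invertible linear map.

**Proof.** By Ramsey's theorem and a reflection, assume that all increasing $m$-tuples have positive determinant. For $k<m$, write an increasing $(m+2)$-tuple as $(I,a,b,c,d,J)$ with $|I|=k-1$. Put $[ab]=\det(I,a,b,J)$, and color the tuple according to whether
$$[ac][bd]\ge2[ab][cd].\tag{2}$$
Pass to a long subsequence that is monochromatic for each $k$.

Consider five vectors between fixed $I$ and $J$. Modulo the span of $I,J$, they lie in angular order in an open half-plane. After positive rescaling, their brackets are differences of increasing real numbers. For four of them with successive gaps $g_1,g_2,g_3$, inequality (2) reads
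$$(1+g_2/g_1)(1+g_2/g_3)\ge2.$$
It holds when $g_2$ is the larger of the two middle gaps of the five numbers. Hence (2) holds throughout the subsequence.

Let $u^1,\dots,u^{m-1}$ be its first vectors and $v^1,\dots,v^{m-1}$ its last. Define
$$\ell_k(x)=\det(u^1,\dots,u^{k-1},x,v^k,\dots,v^{m-1}),\qquad k=1,\dots,m.$$
These forms are independent, since their values on the first $m$ vectors form a nonsingular triangular matrix. They are positive on the intermediate vectors. By (2), with $a=u^k$ and $d=v^k$, the ratio $\ell_{k+1}/\ell_k$ at least doubles at each step. Retain every $\lceil\log_2r\rceil$th intermediate vector. $\square$

**Theorem 3.1.** For every semialgebraic family of open subsets of $R^q$, there is an $N$ such that each almost convex member $S$ has the following property:

**(H)** A finite collection of open convex sets has a common point in $S$ whenever every subcollection of at most $N$ sets does.

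**Proof.** Put $m=q+1$. For an almost convex member $S$, an invertible matrix $A$, and $\rho>1$, define
$$\widehat S=\{A(\lambda,\lambda y)\mid\lambda>0,\ y\in S\},$$
$$S'=\{x>0\mid\text{some }z\in\widehat S\text{ satisfies }x_k/\rho<z_k<\rho x_k\text{ for all }k\}.$$
By Lemma 3.1, the cone $S'$ is almost convex. These cones form a semialgebraic family, so each boundary $\partial S'$ lies in the zero set of a nonzero polynomial of uniformly bounded degree. Let $T$ bound its number of monomials, and put $N_0=2m\,2^{T^2}$.

We claim that the following holds for some $r>1$, independently of $S$ and $A$:

**(R)** Every $r$-increasing sequence of $N_0$ vectors of $\widehat S$ has two disjoint subsets whose conical hulls share a point of $\widehat S$.

Suppose not. Choose counterexamples $\widehat S_r,x^1(r),\dots,x^{N_0}(r)$ semialgebraically in $r$. Form $S'_r$ with $\rho=r^{1/10}$, and choose the corresponding polynomial $P_r(x)=\sum p_\alpha(r)x^\alpha$ semialgebraically. After omitting eventually zero coefficients, we have
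$$p_\alpha(r)\sim k_\alpha r^{c_\alpha},\qquad x^i_k(r)=\Theta(r^{a^i_k}),$$
with $k_\alpha\ne0$ and rational exponents. We write $r^a=(r^{a_1},\dots,r^{a_m})$, multiply vectors coordinatewise, and use the maximum norm.

*Step 1. Inner and outer regions.* Consider the nonempty polyhedra
$$\Pi_\alpha=\{a\mid c_\alpha+\langle\alpha,a\rangle>c_\beta+\langle\beta,a\rangle\text{ for all }\beta\ne\alpha\}.$$
Call a hyperplane where two of these affine functions agree a *tie hyperplane*.

Let $L_\alpha(r)$ be the set of $x>0$ at which $|p_\alpha(r)x^\alpha|$ exceeds the sum of the absolute values of the other terms. This set is convex in logarithmic coordinates and misses $\partial S'_r$. It thus lies inside $S'_r$ or is disjoint from it. By semialgebraicity, the alternative is constant for large $r$. Call $\Pi_\alpha$ *inner* or *outer* accordingly. Notice that $a\in\Pi_\alpha$ implies $r^a\in L_\alpha(r)$ for large $r$.

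*Step 2. The separating walls.* Suppose that an inner region $\Pi_\alpha$ and an outer region $\Pi_\beta$ share a facet. Put $\nu=\alpha-\beta$, and choose a rational point $a$ of the facet lying on no other tie hyperplane. All exponents maximal at $a$ lie on the segment $[\beta,\alpha]$. Hence, locally uniformly for $\xi>0$,
$$r^{-c_\alpha-\langle\alpha,a\rangle}P_r(r^a\xi)\longrightarrow\xi^\beta F(\xi^\nu),$$
where $F$ is a nonzero finite sum of multiples of powers. In particular, $F$ has finitely many positive zeros.

These zeros divide the positive orthant into connected slabs according to the value of $\xi^\nu$. For each slab, either all its compact subsets eventually lie in $r^{-a}S'_r$, or all eventually miss it. The top slab is of the first kind, because $r^a\xi$ eventually belongs to $L_\alpha(r)$ when $\xi^\nu$ is large. Similarly, the bottom slab is of the second kind. Since $r^{-a}S'_r$ is a cone, scaling cannot carry one into the other. Thus $\sum\nu_k=0$.

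At some zero $\zeta$ of $F$, the slab above is inside and the slab below is outside. Apply Lemma 3.2 to $G=\sum\nu_k\log\xi_k-\log\zeta$. It gives
$$\sum\nu_k\lambda_k^2\ge0\qquad\text{whenever}\qquad\sum\nu_k\lambda_k=0.$$
If two entries of $\nu$ were negative, a vector $\lambda$ supported on them would violate this. So exactly one entry, say $\nu_j$, is negative. The open half-space on the inner side of the facet therefore has the form
$$H_{\alpha\beta}=\Big\{b\ \Big|\ b_j<c+\sum_{k\ne j}\mu_kb_k\Big\},\qquad\mu_k\ge0,\quad\sum\mu_k=1.$$
This half-space is closed under coordinatewise maxima and under adding multiples of $\mathbf 1=(1,\dots,1)$.

*Step 3. Coloring.* Choose $\tilde a^i$ on no tie hyperplane, with $\|\tilde a^i-a^i\|<1/10$. Then $r^{\tilde a^i}\in S'_r$ for large $r$, so $\tilde a^i$ lies in an inner region. Color $i$ by the collection of half-spaces $H_{\alpha\beta}$ containing $\tilde a^i$. Some $2m$ indices have the same color. Renumber them $1,\dots,2m$ in order, and let $O$ be the intersection of the half-spaces in that color.

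The set $O$ misses every outer region. Otherwise, a generic segment in $O$ from a point very near $\tilde a^1$ to an outer region would cross a facet from inner to outer. The corresponding $H_{\alpha\beta}$ would contain $\tilde a^1$ but not all of $O$, which is impossible.

*Step 4. A common point.* Write $\Delta_ka=a_{k+1}-a_k$. The $r$-increasing property gives $\Delta_ka^{i+1}\ge\Delta_ka^i+1$. Choose $b$ with
$$\Delta_kb=(\Delta_ka^{2k}+\Delta_ka^{2k+1})/2,\qquad k<m.$$
For $i\in\{2j-1,2j\}$, the coordinates of $a^i-b$ rise up to position $j$ and then fall, by at least $1/2$ at each step. Thus
$$a^i_k-b_k\le a^i_j-b_j-1/2,\qquad k\ne j.\tag{3}$$
It follows that $b$ is the coordinatewise maximum of the vectors $a^{2j}+(b_j-a^{2j}_j)\mathbf 1$. Using $\tilde a^{2j}$ with the same shifts gives a point of $O$ at distance less than $1/10$ from $b$. By Step 3, an inner region also contains such a point.

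For large $r$, there is consequently a positive $z\in\widehat S_r$ with $\|\log_rz-b\|<1/5$. By (3),
$$\frac{x^i_k/z_k}{x^i_j/z_j}=O(r^{-1/10}),\qquad i\in\{2j-1,2j\},\quad k\ne j.$$
After division by $z$ and positive rescaling, both $x^{2j-1}$ and $x^{2j}$ tend to the $j$th unit vector. Hence $z$ is a positive combination of the odd-indexed vectors, and also of the even-indexed vectors. This contradiction proves (R).

Take $N$ from Lemma 3.3. By (R), any $N$ points of $S$ in general position have two disjoint subsets whose convex hulls meet in $S$. Radon's classical argument now gives (H). Suppose that $G_1,\dots,G_\ell$, with $\ell>N$, is a minimal collection with no common point in $S$. Choose points $y^i$ in general position in the nonempty open sets $S\cap\bigcap_{j\ne i}G_j$. Each $G_j$ contains one of the two resulting convex hulls. It therefore contains their common point in $S$, a contradiction. $\square$

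Theorem 3.1 cannot be obtained by covering each set with boundedly many convex subsets.

**Example 3.1.** For $0<x<1$ and $w=y-x^2>0$, let
$$f_\delta(x,y)=\begin{cases}x^3+3xw+2(\delta-w)^{3/2},&w\le\delta,\\ (y-\delta)^2/x+3\delta x,&w\ge\delta.\end{cases}$$
This function is continuous, and both pieces have positive semidefinite Hessians. Its strict epigraph is thus almost convex. On the chord joining $(a,a^2)$ and $(b,b^2)$, with $a<b$, it exceeds its linear interpolant near $b$ by $w(b-a-3\sqrt\delta+o(1))$. Hence covering the epigraph requires at least a constant times $\delta^{-1/2}$ convex subsets.

## 4. Detecting and Solving the Four Special Cases

Each case is a first-order statement about the fixed data, so quantifier elimination detects it. In Corollary 2.1, rank computations and two linear feasibility problems suffice. The solution procedures use the following two results.

**Lemma 4.1.** Let $S$ be given by rational parameters in a fixed semialgebraic family defined over the rationals, and let $S$ satisfy (H) with a fixed $N$. Suppose that we are given a bounded open rational polyhedron $Q$ and a positive rational lower bound on the volume of $A=S\cap Q$. In polynomial time, one can find $z\in\overline S$ such that every closed half-space containing $z$ contains at least the fraction $1/(2^{q+2}N)$ of that volume.

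**Proof.** By (F1), decompose $A$, up to a null set, into polynomially many cells
$$g_j(y_1,\dots,y_{j-1})<y_j<h_j(y_1,\dots,y_{j-1}),\qquad j=1,\dots,q.$$
Each is described by boundedly many polynomials of bounded degree. For $j=q,q-1,\dots,1$, subdivide the base of each cell so that the width $h_j-g_j$ stays between consecutive powers of two. Discard the parts where it is below $2^{-k}$.

The number of pieces is polynomial in $k$ and the input size, and their descriptions remain bounded in the same sense. A polynomial value of $k$ therefore discards at most half the volume.

Parametrize each remaining cell $E$ by $y_j=g_j+\xi_j(h_j-g_j)$, with $\xi\in(0,1)^q$. The Jacobian lies between a known number $J_E$ and $2^qJ_E$. Let $\nu$ be the probability measure that selects $E$ with probability proportional to $J_E$ and then selects $\xi$ uniformly. Its density is at most $2^{q+1}/\operatorname{vol}A$.

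The preimage of a half-space under a cell parametrization meets each coordinate line in boundedly many intervals. Replace the coordinates of $\xi$, one at a time, by uniform points of a sufficiently fine fixed grid. This produces a measure $\mu$ with polynomially many support points and
$$|\mu(H)-\nu(H)|\le1/(4N)\qquad\text{for every half-space }H.$$

The interiors of any $N$ closed half-spaces of $\nu$-measure greater than $1-1/N$ share a point of $A$. By (H), with $Q$ added to the collection, and by compactness, some point of $\overline A$ lies in all such half-spaces. Every closed half-space containing this point has $\nu$-measure at least $1/N$.

Thus some $z\in\overline S$ satisfies $\mu(H)\ge3/(4N)$ for all closed half-spaces $H\ni z$. To find one, decompose the space of half-spaces according to the support points they contain, and apply (F1). Then $\nu(H)\ge1/(2N)$ for all such $H$, and the density bound completes the proof. $\square$

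**Theorem 4.1.** Let $V$ be $R^q$ or a fixed rational subspace of codimension one, and assume $\mathrm Q(V)$. If $Y$ lies in a translate of $V$, then $\varphi$ can be maximized exactly over $Y$ in polynomial time.

**Proof.** First let $V=R^q$, and put $S_\tau=\{y\in\Omega\mid\varphi(y)>\tau\}$. For all but finitely many $\tau$, the level $\{\varphi=\tau\}$ contains no critical point in $U$ and meets $\Omega\setminus U$ in dimension at most $q-2$. For these $\tau$, condition $\mathrm Q(R^q)$ and Lemma 3.1(a) show that $S_\tau$ is almost convex. Theorem 3.1 gives (H) with a common $N$. Since (H) passes to increasing unions, it holds for every $\tau$.

Fix an accuracy $2^{-k}$. The set $Y$ is covered by simplices spanned by vertex outcomes. Applying (F2) to these simplices gives a rational $\iota>0$ of polynomial bit size such that
$$y\in Y,\quad\|z-y\|_\infty\le4\iota\quad\Longrightarrow\quad z\in\Omega,\quad|\varphi(z)-\varphi(y)|\le2^{-k}.$$
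It also gives a bound of polynomial bit size on $|\varphi|$ over $Y$.

For a rational $\tau$, start with an open box $Q\supseteq Y+[-\iota,\iota]^q$, and repeat the following steps.

(i) Obtain $z$ from Lemma 4.1, using the volume bound $\iota^q$. Round $z$ to a point $\tilde z$ of the grid of mesh $\iota$.

(ii) If $\operatorname{dist}_\infty(\tilde z,Y)\le3\iota$, find a nearest point $y\in Y$ by linear programming, and stop. Then $\varphi(y)\ge\tau-2^{-k}$.

(iii) Otherwise, duality gives $a$ with $\|a\|_1=1$ and $\langle a,\tilde z\rangle>\max_Y\langle a,\cdot\rangle+3\iota$. Intersect $Q$ with
$$\{y\mid\langle a,y\rangle<\max\nolimits_Y\langle a,\cdot\rangle+2\iota\}.$$

Each cut retains $Y+[-\iota,\iota]^q$ and excludes $z$. It therefore removes a fixed fraction of $S_\tau\cap Q$. Its bit size is polynomial, independently of the iteration.

If $\max_Y\varphi>\tau+2^{-k}$, then $S_\tau\cap Q$ always contains a cube of side $2\iota$, and the procedure stops in (ii) within a polynomial time bound. Failure to do so certifies $\max_Y\varphi\le\tau+2^{-k}$. Bisection on $\tau$ now produces a rational $y\in Y$ whose value is within $O(2^{-k})$ of the maximum.

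By the algorithmic Carathéodory theorem (Ref. 21), find at most $q+1$ vertex outcomes whose convex hull contains $y$. Maximize $\varphi$ exactly on this hull by (F1). The true maximum is also attained on a hull of this kind. The bit sizes of vertex outcomes do not depend on $k$, so (F2) shows that the two maxima coincide for a sufficiently large polynomial $k$. The corresponding combination of vertices of $X$ is an optimal solution.

Finally, let $V$ have codimension one. In all but finitely many translates of $V$, the set $U$ is dense in the section of $\Omega$, and $\mathrm Q(V)$ is the preceding hypothesis for the restriction of $\varphi$. The superlevel sets of these restrictions form one semialgebraic family, so $N$ is again uniform. If $Y$ lies in an exceptional translate, shift it by less than $\iota$ during the approximation stage. The exact final step is unchanged. $\square$

We now prove the positive part of Theorem 2.1.

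**Case 1. Complete Efficiency.** Since $0\in\operatorname{ri}K$, we have $X_E=X$.

*Solution Procedure.* Apply Theorem 4.1 with $V=R^q$.

**Case 2. Ideal Solution.** Here $X_E$ is the face on which a generator of $K$ is maximized.

*Solution Procedure.* Find this face by linear programming, and apply Theorem 4.1 to it with $V=K^\perp$.

**Case 3. Bicriterion Case with Dependence.** Almost every segment in a given direction meets $\Omega\setminus U$ in a finite set. Integration along such segments and continuity show that $\varphi$ is constant in the directions of $K^\perp$.

Choose a rational $h\in\operatorname{ri}D$ and rational linear forms $s,t$ spanning $\operatorname{span}K$, with $s(h)=0$ and $t(h)=-1$. Then $\varphi=\psi(s,t)$, and
$$\operatorname{ri}K=\{\lambda(\sigma s-t)\mid\lambda>0,\ \sigma\in J\}$$
for an open interval $J$. The efficient outcomes are those that project onto the graph of a convex piecewise linear function $t=f(s)$, $a\le s\le b$, whose slopes lie in $J$. We may assume that $a<b$.

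Linear programming finds $a$, $b$, and the edges above any rational abscissa. The horizontal lengths of the edges have a positive lower bound of polynomial bit size.

Exclude the finitely many levels $\tau$ that are critical or contain a curve of nonsmooth points. Every other level $\{\psi=\tau\}$ splits into boundedly many points, vertical segments, and smooth graphs $t=g(s)$. We may arrange that each graph satisfies, throughout its interval, one of
$$g'\le\inf J,\qquad g'\ge\sup J,\qquad g'\in J.$$
In the first two situations, $f-g$ is monotone. In the third, implicit differentiation gives
$$\nabla\psi=-\psi_t\,(g',-1),\qquad g''=-\langle e,\nabla^2\psi\,e\rangle/\psi_t,\qquad e=(1,g').$$
Condition (1) then yields $g''\le0$, so $f-g$ is convex.

*Solution Procedure.*

(i) To test whether the graph of $f$ meets level $\tau$, list the edges at the abscissae of the points and vertical segments in the decomposition.

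(ii) For each convex difference $f-g$, bisect on its right derivative. This confines its turning point to at most two edges; list them. On each remaining interval of monotonicity, bisect on the sign of $f-g$. This confines a zero, if one exists, to at most two more edges; list them also.

(iii) Test the listed edges by (F1). The level meets the graph exactly when it meets one of them.

The graph is connected. Thus, for $\tau>\psi(a,f(a))$, this test decides whether $v\ge\tau$ and supplies an edge reaching level $\tau$ when it does. Bisect on $\tau$, avoiding the excluded levels. By (F2), after polynomially many steps the best edge found, counting the first edge of the graph, has maximum exactly $v$. Maximize on it, and lift the solution through preimages of its endpoints.

**Case 4. Relaxation Case.** Integration along segments shows that $\varphi$ does not decrease in the directions of $D$. Fix a rational $w\in\operatorname{ri}K$. Among the maximizers of $\varphi$ over $Y$, any one with the largest value $\sigma^*$ of $\langle w,\cdot\rangle$ is efficient.

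*Solution Procedure.*

(i) Compute $v=\max_Y\varphi$ by Theorem 4.1.

(ii) Bisect on $\sigma$, applying that theorem to $X\cap\{\langle w,y(x)\rangle\ge\sigma\}$. This gives an outcome with $\varphi=v$ and weighted value at least $\sigma^*-2^{-k}$, expressed through at most $q+1$ rational points of $Y$.

(iii) Express each of these points through at most $q+1$ vertex outcomes of the original polytope. On the hull of all these vertex outcomes, maximize $(\varphi,\langle w,\cdot\rangle)$ lexicographically by (F1).

For a sufficiently large polynomial $k$, (F2) shows that the resulting pair of values is $(v,\sigma^*)$.

## 5. Hardness of the Remaining Cases

We reduce from PARTITION: given positive integers $p_1,\dots,p_\ell$, decide whether some signed sum $\sum\pm p_k$ vanishes. One polytope serves for all cases.

**Lemma 5.1.** From an instance of PARTITION, one can construct in polynomial time a planar flow polytope $X$, an affine map $(s,t,u)$ with image $Z\subseteq[-B,B]^3$, and a rational $\eta\in(0,1)$ with the following properties. Let $Z_0$ consist of the points of $Z$ that minimize $t$ for their value of $s$.

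(a) Every maximizer of $\sigma s-t$ lies in $Z_0$. Every point of $Z_0$ is such a maximizer for some $|\sigma|\le B$.

(b) In a yes-instance, $Z_0$ contains a point with $t-s^2=1$ and a point $z^*=(\gamma,\gamma^2,1)$. The point $z^*$ maximizes every linear function whose coefficients are each within $1/(2B)$ of those of $2\gamma s-t$.

(c) In a no-instance, $\eta\le t-s^2\le1-\eta$ and $u\le1-\eta$ on $Z_0$. Moreover, every maximizer of $\alpha s+\beta t+\omega u$ with $\omega<0$ has $u\le1-\eta$.

**Proof.** Let $c_k>2+\sum_{j<k}c_j$ for $k=1,\dots,\ell$. Consider nonnegative variables $a_k,b_k,z$, write $r_k=a_k-b_k$, and impose
$$a_0+b_0+z=2,\qquad a_k+b_k-r_{k-1}=c_k,\quad k=1,\dots,\ell.\tag{4}$$
Put
$$s=r_\ell,\qquad t=2(a_0+b_0)+\sum_{k=1}^\ell(c_k^2+2c_kr_{k-1}),\qquad u=z/2.$$

By induction, $|r_k|\le2+c_1+\dots+c_k$, so $a_k+b_k>0$ for $k\ge1$. A vertex has at most $\ell+1$ positive variables. It therefore has exactly one among $a_0,b_0,z$ and exactly one in each later pair. All such choices are feasible. They give
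$$r_0\in\{-2,0,2\},\qquad r_k=\pm(c_k+r_{k-1}),\qquad t=s^2.$$
Thus the image of (4) is the convex hull of the points
$$(\gamma,\gamma^2,1),\qquad(\gamma\pm2,(\gamma\pm2)^2,0),\tag{5}$$
where the *center* $\gamma$ ranges over the sums $\sum\pm c_k$.

Let $\theta=1/(8\sum p_k)$. Take two copies of (4), with
$$c_k^{(1)}=\tfrac94\,2^{k-1},\qquad c_k^{(2)}=c_k^{(1)}+\theta p_k.$$
Call their images $Z_1,Z_2$. Couple the copies by the equation $s_1=s_2$, and let $Z$ be the image under the averages of their coordinates. Put $\rho_i=2+\sum_kc_k^{(i)}$ and $B=\rho_2^2$.

The centers of the first copy are spaced $9/2$ apart. Those of the second are displaced from them by at most $1/8$. In each copy, the intervals $[\gamma-2,\gamma+2]$ are thus separated by gaps of length between $1/4$ and $3/4$. Between consecutive abscissae $\xi,\xi'$ in (5), the lower boundary satisfies
$$t-s^2=(s-\xi)(\xi'-s),\tag{6}$$
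and $u$ interpolates linearly. The set $Z_0$ is the average of the two lower boundaries over $|s|\le\rho_1$. Its slopes are bounded by $2\rho_2\le B$, which proves (a).

In a yes-instance, the copies share a center $\gamma$. The abscissae $\gamma+1$ and $\gamma$ give the points in (b). Every other point of (5) is worse than $z^*$ by at least $4$ for $2\gamma s-t$. The permitted perturbation changes this difference by at most $3$. Hence $z^*$ remains optimal on $Z_1$, on $Z_2$, and on $Z$.

In a no-instance, let $d_i\le1/2$ be the distance from $s$ to the points $\gamma+j$, $j\in\{-2,-1,0,1,2\}$, of copy $i$. Points belonging to different copies are at least $\theta$ apart, so $d_1+d_2\ge\theta$. By (6) and the interpolation of $u$, the lower boundaries satisfy
$$d_i^2\le t_i-s^2\le1-d_i^2,\qquad u_i\le1-d_i^2.$$
Averaging proves the first part of (c), with $\eta=\theta^2/4$.

Every function $\alpha s+\beta t$ now has a maximizer with $u\le1-\eta$. For $\beta\le0$, take one in $Z_0$. For $\beta>0$, take one among the top points $(s,(\rho_1^2+\rho_2^2)/2,0)$. Adding a negative multiple of $u$ cannot produce a maximizer with a larger value of $u$. This proves (c).

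It remains to realize the coupled system by flows. Its equations can be ordered so that each variable occurs in two consecutive equations, with coefficients $\pm1$. The only exceptions are the two variables $z$, which occur in the first and last equations.

Replace equation $i$, with right side $\beta_i$, by nodes $i^\pm$ with supplies $\pm\beta_i$. Replace a variable having coefficients $\epsilon,\epsilon'$ in equations $i,j$ by the arcs
$$i^{\epsilon}\to j^{-\epsilon'},\qquad j^{\epsilon'}\to i^{-\epsilon}.$$
Replace each $z$ by an arc $i^+\to i^-$. Duplicating a solution gives a flow, and averaging paired arcs in a flow gives a solution. The flow polyhedron is therefore bounded and maps onto $Z$.

Place $i^\pm$ at $\pm i$ on the horizontal axis for odd $i$, and on the vertical axis for even $i$. The paired arcs form nested rhombi. The remaining two arcs can be drawn inside the innermost rhombus and outside the outermost one. Thus the network is planar. $\square$

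**Proof of the hardness part of Theorem 2.1.** Suppose that none of Cases 1–4 holds. In each situation below, we choose a rational $y^\circ\in U$ and fixed algebraic vectors $e_1,e_2,e_3$. A rational choice of $y^\circ$ is possible because the relevant failure persists on an open set. Write $g=\nabla\varphi(y^\circ)$ and $H=\nabla^2\varphi(y^\circ)$.

Use the polytope of Lemma 5.1, with outcome map
$$y=y^\circ+\delta s\,\bar e_1+\delta^2t\,\bar e_2+\delta u\,\bar e_3.\tag{7}$$
Here $\delta=c\eta/B^3$ for a sufficiently small fixed rational $c>0$, and $\bar e_i$ is a rational approximation of $e_i$ within $O(\delta^2)$. These data have polynomial size, and $Y\subseteq\Omega$. Up to a positive factor, a weight $w$ induces on $Z$ the linear function with coefficients
$$\big(\langle w,\bar e_1\rangle/\delta,\ \langle w,\bar e_2\rangle,\ \langle w,\bar e_3\rangle/\delta\big).\tag{8}$$

We always arrange that $\langle g,e_1\rangle=0$. If
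$$e_3=0,\qquad\langle e_1,He_1\rangle=2\kappa,\qquad\langle g,e_2\rangle=-\kappa,\qquad\kappa=\pm1,$$
we take $\bar e_3=0$, and Taylor's theorem gives
$$\varphi(y)=\varphi(y^\circ)+\kappa\delta^2(s^2-t)+O(\delta^3B^3).\tag{9}$$
If instead $\langle g,e_3\rangle=1$, it gives
$$\varphi(y)=\varphi(y^\circ)+\delta u+O(\delta^2B^2).\tag{10}$$
It suffices to exhibit a gap of $\eta$ in $\kappa(s^2-t)$ or in $u$ between yes-instances and no-instances. By the choice of $\delta$, such a gap dominates the error. A separating rational threshold can then be computed in polynomial time.

*Situation A. $K$ is a subspace or a ray, or $\nabla\varphi(U)\subseteq K$.* Put $V=K^\perp$ if $K$ is a ray, and $V=R^q$ otherwise. Then $\mathrm Q(V)$ fails. Choose $e_1,e_2\in V$ giving (9) with $\kappa=1$, and approximate them within $V$. Either all outcomes are efficient or $\varphi$ is nondecreasing along $D$. Thus $v=\max_Y\varphi$. The maximum of $s^2-t$ is at least $0$ in a yes-instance and at most $-\eta$ in a no-instance.

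In the remaining situations, $K$ has dimension at least two and is not a subspace. Fix a rational $h\in\operatorname{ri}D$. Then $\langle w,h\rangle>0$ on $\operatorname{ri}K$.

We will use the following observation twice. Suppose that $\bar e_2$ is a negative multiple of $h$, that $\bar e_3\in K^\perp$, and that $\langle\cdot,e_1\rangle$ takes both signs on $\operatorname{ri}K$. By (8), the weights in $\operatorname{ri}K$ induce positive multiples of $\sigma s-t$. The attainable $\sigma$ form an interval that contains $[-B,B]$ when $c$ is small. By Lemma 5.1(a), the efficient solutions are exactly those above $Z_0$.

*Situation B. The gradient leaves $\operatorname{span}K$.* Choose $g\notin\operatorname{span}K$ and independent weights $w^+,w^-\in\operatorname{ri}K$. Choose
$$\langle g,e_1\rangle=0,\qquad\langle w^\pm,e_1\rangle=\pm1,\qquad\bar e_2=e_2=-h.$$
Take $e_3\in K^\perp$ with $\langle g,e_3\rangle=1$, and approximate it within $K^\perp$. The observation and (10) apply. The maximum of $u$ on $Z_0$ is $1$ in a yes-instance and at most $1-\eta$ otherwise.

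*Situation C. The gradient stays in $\operatorname{span}K$, and $\dim K=2$.* Then (1) fails. We can choose $\kappa g\in\operatorname{ri}K$ and $e_1\perp g$ with $\langle e_1,He_1\rangle=2\kappa$. Since $H$ vanishes on $K^\perp$, we have $e_1\notin K^\perp$. The form $\langle\cdot,e_1\rangle$ vanishes at $\kappa g$, so it takes both signs on $\operatorname{ri}K$.

Take $e_2=-h/\langle\kappa g,h\rangle$, and approximate it along the same ray. The observation and (9) apply. Lemma 5.1(b)–(c) gives the required gap for either sign of $\kappa$.

*Situation D. The gradient stays in $\operatorname{span}K$ but leaves $K$, and $\dim K\ge3$.* Choose $g\in\operatorname{span}K\setminus K$. The segments from $g$ to $\operatorname{ri}K$ meet the relative boundary of $K$ in a nonempty relatively open set. Choose a point $w^0\ne0$ of this set near which the boundary is $C^2$.

Its outer normal $e_3$ satisfies $-e_3\in D$ and $\langle g,e_3\rangle>0$. Normalize it so that $\langle g,e_3\rangle=1$. The tangent space at $w^0$ has dimension at least two and contains $w^0$. Choose in it a vector $w^1$ independent of $w^0$. Then $g,w^0,w^1$ are independent, so we can arrange that
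$$\langle g,e_1\rangle=\langle w^0,e_1\rangle=0,\qquad\langle w^1,e_1\rangle=1,\qquad\langle w^0,e_2\rangle=-1.$$
Obtain $\bar e_3\in-\operatorname{ri}D$ by rounding $e_3-\delta^2h$ within $D-D$.

Every weight in $\operatorname{ri}K$ now has a negative third coefficient in (8). In a no-instance, Lemma 5.1(c) gives $u\le1-\eta$ on the efficient set.

In a yes-instance, smoothness of the boundary provides a weight
$$w=w^0+2\gamma\delta w^1+O(\delta^2B^2)\in\operatorname{ri}K.$$
Its coefficients in (8) are $(2\gamma,-1,0)+O(\delta B^2)$. By Lemma 5.1(b), the solutions above $z^*$ are efficient, and they have $u=1$. Equation (10) gives the required gap.

These situations exhaust all possibilities. $\square$

## 6. Conclusions

For a fixed ordering cone and continuous objective satisfying the assumptions of Section 2, problem (P) is polynomially solvable in four cases and NP-hard in all others. The four cases are nonlinear forms of those of Benson and Sayin, and they are recognized from the cone and the first two derivatives of the objective at its smooth points.

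The constants in the nonlinear algorithm come from Ramsey's theorem, so we make no claim of practical speed. The network reduction uses binary-encoded numbers and does not establish strong NP-hardness for networks. Within this framework, unless P = NP, any further exact polynomial-time screening procedure must restrict the feasible region or the outcome map.
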